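# Adversarial Leaf Stripping on Uniform Attachment Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note an adversary strips leaves from a uniform attachment tree with $n$ vertices. In each of $h$ rounds it deletes whichever leaves it likes, in order to hide the root. We show that the smallest confidence set for the root then has size $\exp((\beta+o(1))\min(h,e\log n))$, where $\beta=0.278\ldots$ solves $\beta e^\beta=1/e$. With unlimited rounds this is $n^{0.756\ldots+o(1)}$. The lower bound rests on a coupling with a sharp threshold: with high probability, one round can turn a uniform attachment tree of size $n$ into one of size $n/c$ if $c<e^{1/e}$, but not if $c>e^{1/e}$.

## 1. Introduction

Root finding in random trees was first studied by Haigh [12]. We work with the uniform attachment tree, or random recursive tree, $T_n$. It is rooted at vertex $1$, and each vertex $i\in\{2,\dots,n\}$ independently picks a uniform parent in $[i-1]$. A *root-finding algorithm* $A$ assigns a set of vertices to every finite unrooted tree, in a way that commutes with isomorphisms. Its *size* is the largest cardinality of an output.

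Bubeck, Devroye and Lugosi [7] showed that the root of $T_n$ can be captured with probability $1-\varepsilon$ by an algorithm whose size does not depend on $n$. The optimal size is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ [2, 7]. Addario-Berry, Brandenberger, Briend, Broutin and Lugosi [1] obtained a size polynomial in $1/\varepsilon$ by *leaf stripping*. Their algorithm deletes all leaves $m_n-k$ times, where $k=k(\varepsilon)$ and
$$m_n=\Big\lceil e\log n-\tfrac32\log\log(n+1)\Big\rceil .$$

Less is known when the observation is corrupted. Crane and Xu [8] and Devroye, Lugosi and Maitra [9] treat random extra edges. Fanti, Kairouz, Oh and Viswanath [11] hide the source of a rumour by redesigning the spreading rule.

Here we ask how well the root can be hidden, after the tree has grown, by stripping leaves. To *trim* a rooted tree is to delete an arbitrary set of non-root leaves. Write $S\prec_h T$ if, up to rooted isomorphism, $S$ results from trimming $T$ at most $h$ times. Equivalently, $S$ is a subtree containing the root, and every vertex of $T$ is within distance $h$ of $S$. An adversary sees $T_n$ and chooses $S\prec_hT_n$. The algorithm knows $n$ and $h$, and sees $S$ without its labels or its root. We allow $h=\infty$, and set
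$$\bar h=\min(h,e\log n),\qquad \beta e^{\beta}=1/e,\qquad \alpha=e\beta=e^{-\beta}. \tag{1}$$
Thus $\beta=0.2784\ldots$ and $\alpha=0.7569\ldots$

Our algorithm adds one test to leaf stripping. Call a vertex $v$ of a tree *$M$-plausible* if, when the tree is rooted at $v$, every vertex $u$ has at most $M$ descendants within distance $\operatorname{dist}(v,u)$ of $u$.

**Algorithm.** Given $S$, delete all vertices of degree at most one, $r$ times in succession, and call the result $S^{(r)}$. Let $A_{r,M}(S)$ be the set of $M$-plausible vertices of $S^{(r)}$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $k\in\mathbf N$ such that the following holds whenever $\bar h$ is sufficiently large. With $r=\max(m_n-k-h,0)$ and $M=\bar h^3e^{\beta\bar h}$, the algorithm $A_{r,M}$ has size at most $2M$, and*
$$\mathbf P\{1\in A_{r,M}(S)\text{ for all }S\prec_hT_n\}\ge1-\varepsilon .$$

No algorithm has a better exponent.

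**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. Whenever $\bar h$ is sufficiently large, there is a random tree $S\prec_hT_n$ such that every algorithm $A$ of size at most $e^{(\beta-\delta)\bar h}$ satisfies $\mathbf P\{1\in A(S)\}\le\varepsilon$.*

The adversary in Theorem 2 makes certain branches look younger than they are. The obvious method is to delete their most recent vertices. But the last $n/2$ vertices of $T_n$ contain paths of length of order $\log n/\log\log n$, so this fails when $h$ is fixed and $n\to\infty$. Our third result shows that there is another way, and determines how fast it can be.

**Theorem 3.** *Fix $h\in\mathbf N$, and let $m\le n$ tend to infinity with $n/m\to c$. If $c<e^{h/e}$, then $T_m$ and $T_n$ can be coupled so that $\mathbf P\{T_m\prec_hT_n\}\to1$. If $c>e^{h/e}$, then this probability tends to $0$ for every choice of couplings.*

**Remarks.**

- About half of the vertices of $T_n$ are leaves. By Theorem 3, one can delete leaves making up any fraction of the tree below $1-e^{-1/e}=0.307\ldots$ and be left with a random recursive tree, up to $o(1)$ in total variation. We do not settle the critical case.
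- The plausibility test improves on plain leaf stripping. To protect the root from an adversary who deletes all it can, stripping must stop after $m_n-h+O(1)$ rounds. If the adversary deletes nothing and $n$ is large compared with $h$, this leaves at least $e^{(1/e-o(1))h}$ vertices (see the proof of [1, Theorem 2]), and $1/e>\beta$.
- The adversary might instead *add* any number of vertices, producing a tree $G\supseteq T_n$ that lies within distance $h$ of $T_n$. If $h\to\infty$ and $m_n-h\to\infty$, the optimal size is again $e^{(\beta+o(1))h}$. Indeed, with high probability two edge-disjoint paths of length $h$ in $T_n$ start at the root, and then $G^{(h)}\prec_hT_n$. Conversely, attaching a complete $n$-ary tree of height $h$ at every vertex of $S\prec_hT_n$ gives a legal $G$ that is a function of $S$ alone.

### 1.1. Notation

In a rooted tree, $\operatorname{dep}(v)$ is the distance from $v$ to the root. The *rank* of $v$ is the height of the subtree formed by its descendants, which include $v$ itself. We write $|T|$ for the number of vertices of $T$, $[n]=\{1,\dots,n\}$, and $\prec$ for $\prec_1$. Note that $v\in S^{(r)}$ exactly when two edge-disjoint paths of length $r$ in $S$ start at $v$.

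## 2. Preliminaries

### 2.1. Embedding in the Yule tree

In the *Yule tree*, the root is born at time $0$. Each vertex $v$, from its birth time $\tau_v$ on, has children according to an independent rate-one Poisson process. Let $Y_t$ be the tree of vertices born by time $t$. We call $t$ its *age*.

The following facts are standard. The size $|Y_t|$ is geometric with mean $e^t$. The successive values of $(Y_t)$ form a copy of $(T_n)$, independent of the jump times. Likewise, $k$ independent copies of $Y_t$, conditioned on having $\nu$ vertices in total, form a *uniform attachment forest* grown from $k$ isolated roots. Its component sizes are uniform over the compositions of $\nu$ into $k$ positive parts. Given the sizes, the components are independent random recursive trees.

For $u\in Y_t$ of depth $d$, let $v_0,\dots,v_d=u$ be the path from the root. Let $F_i$ be the component of $v_i$ after the edges of this path are removed from $Y_t$. Applying the Mecke formula [13] $d$ times gives, for $\sigma\le t$ and measurable $\Psi\ge0$,
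$$\mathbf E\sum_{u:\ \operatorname{dep}(u)=d,\ \tau_u\le\sigma}\Psi\big((\tau_{v_i},F_i)_{i=0}^d\big)=\frac{\sigma^d}{d!}\,\mathbf E\,\Psi\big((\hat\tau_i,\hat F_i)_{i=0}^d\big). \tag{2}$$
Here $\hat\tau_0=0$, and $\hat\tau_1<\dots<\hat\tau_d$ are uniform order statistics on $[0,\sigma]$. Given these, the $\hat F_i$ are independent Yule trees of ages $t-\hat\tau_i$. In particular, in the whole Yule tree,
$$\mathbf E\sum_{\operatorname{dep}(u)=d}e^{d-e\tau_u}=1. \tag{3}$$

### 2.2. Bounds on the height

Let $H_t$ be the height of $Y_t$. Addario-Berry and Ford [3] proved that the height of $T_n$ minus $m_n$ is tight. Hence, with $\mu(t)=et-\frac32\log(1+t)$,
$$\text{the family }(H_t-\mu(t))_{t\ge0}\text{ is tight.} \tag{4}$$

The numbers of children of the root of $Y_t$ having rank $j=0,1,\dots$ are independent Poisson variables with means
$$\lambda_j(t)=\int_0^t\mathbf P\{H_x=j\}\,dx .$$
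Put $y_j=\sum_{l\ge j}\lambda_l$. Then
$$\mathbf P\{H_t\le j\}=e^{-y_j(t)},\qquad y_0(t)=t,\qquad y_{j+1}'=1-e^{-y_j}. \tag{5}$$
This is a continuous-time form of the recursion studied by Drmota [10]. The next estimate uses a barrier and a cyclic shift, as is usual for branching random walks (see [4]).

**Lemma 4.** *If $t\to\infty$, $j/t\to\rho$ and $x/t\to\xi$, where $\rho>e\xi>0$, then*
$$t^{-1}\log y_j(x)\to I(\rho,\xi):=\rho\log(e\xi/\rho).$$

*Proof.* By (5), $y_j(x)\le x^{j+1}/(j+1)!$. For a lower bound, let $w_j(x)$ be the volume of
$$\{0<x_1<\dots<x_{j+1}\le x:\ x_i\le i/e\text{ for all }i\}.$$
Then $w_j\le((j+1)/e)^{j+1}/(j+1)!\le1$ and $w_{j+1}(x)\le\int_0^xw_j$. Fix $\delta\in(0,1)$. Since $1-e^{-z}\ge(1-\delta)z$ on $[0,\delta]$, induction in (5) gives $y_j\ge\delta(1-\delta)^jw_j$.

Now suppose $ex\le j+1$, and take $j+1$ uniform order statistics on $[0,x]$. Some cyclic shift of their $j+2$ exchangeable spacings has $x_i\le ix/(j+2)\le i/e$ for all $i$. Thus $w_j(x)\ge x^{j+1}/(j+2)!$. Apply Stirling's formula and let $\delta\to0$. ∎

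## 3. Proof of Theorem 1

### 3.1. Detection of the root

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is $k$ such that, for $\bar h$ large and $r,M$ as in Theorem 1, with probability at least $1-\varepsilon$ the root is an $M$-plausible vertex of $S^{(r)}$ for every $S\prec_hT_n$.*

*Proof.* By [1, Theorem 1] we can choose $k$ so that, for large $n$, with probability at least $1-\varepsilon/3$ two edge-disjoint paths of length $m_n-k$ start at the root of $T_n$. A trimming shortens each by at most one, so on this event $1\in S^{(r)}$ for all $S\prec_hT_n$.

Increase $k$ until $e^{-k}\le\varepsilon/3$, and put $t=\log n+k$. Then $T_n\subseteq Y_t$, except with probability at most $ne^{-t}\le\varepsilon/3$. Call a vertex *tall* if it belongs to $Y_t$ and has rank at least $r$ there. If $T_n\subseteq Y_t$, every vertex of $S^{(r)}$ is tall. So it suffices to show that, with probability $1-o(1)$ as $\bar h\to\infty$,
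$$\text{every tall }u\text{ has at most }M\text{ tall descendants within distance }\operatorname{dep}(u)\text{ of }u. \tag{6}$$

Set $\sigma=\bar h/e+\log\bar h$. We claim that
$$\mathbf P\{w\text{ is tall}\mid\tau_w\}\le\min(1,e^{\sigma-\tau_w})\le e^{\alpha(\sigma-\tau_w)}. \tag{7}$$
This is trivial if $\sigma\ge t$. Otherwise, for large $\bar h$, we have $\bar h=h$ and
$$\mu(t-\sigma)\le\mu(t)-e\sigma+\tfrac32\log(1+\sigma)\le r-\log h .$$
By (4), the function $G(x)=\mathbf P\{H_x\ge r\}$ then satisfies $G(t-\sigma)\le1/2$, and in particular $r\ge1$. By (5),
$$G'(x)=(1-G(x))\,\mathbf P\{H_x\ge r-1\}\ge G(x)(1-G(x)).$$
So $\log(G/(1-G))$ has derivative at least $1$, whence $G(x)\le e^{x-(t-\sigma)}$ for $x\le t-\sigma$. This proves (7).

Next consider the additive martingale of Biggins [6],
$$W_g=\sum_{\operatorname{dep}(w)=g}\alpha^ge^{-\alpha\tau_w}.$$
By Campbell's formula, the $p$th cumulant of $W_{g+1}$ is $\alpha^{p-1}\mathbf E[W_g^p]/p$. A standard exponential variable has cumulants $(p-1)!$ and moments $p!$. Since moments are polynomials in the cumulants with nonnegative coefficients, induction on $g$ gives $\mathbf E[W_g^p]\le p!$ for all $p\in\mathbf N$.

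For $g\le\operatorname{dep}(u)$, let $N_{u,g}$ count the tall descendants exactly $g$ generations below $u$. Put $V_u=e^{\operatorname{dep}(u)-e\tau_u}$. Given the birth times down to depth $\operatorname{dep}(u)+g$, the variable $N_{u,g}$ is a sum of independent indicators. By (7) and (1), its conditional mean is at most
$$e^{\alpha(\sigma-\tau_u)}\alpha^{-g}\,W\le e^{\alpha\sigma}V_u^{\beta}\,W,$$
where $W$ is a copy of $W_g$ independent of $\tau_u$. The fourth factorial moment therefore satisfies
$$\mathbf E[(N_{u,g})_4\mid\tau_u]\le24\,e^{4\alpha\sigma}V_u^{4\beta}.$$

By (4), with probability $1-o(1)$ all tall vertices have depth at most $H_t-r\le2\bar h$. By (3) and Markov's inequality, with probability $1-o(1)$ all vertices of depth at most $2\bar h$ have $V_u\le\bar h^2$. This bound implies $V_u^{4\beta}\le\bar hV_u$, because $1\le4\beta\le3/2$. Using (3) again,
$$\mathbf E\sum_{\operatorname{dep}(u)\le2\bar h}\ \sum_{g\le\operatorname{dep}(u)}(N_{u,g})_4\,\mathbf 1\{V_u\le\bar h^2\}\le24\,\bar h(2\bar h+1)^2e^{4\alpha\sigma}.$$
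So with probability $1-o(1)$ all these $N_{u,g}$ are at most $\bar he^{\alpha\sigma}=\bar h^{1+\alpha}e^{\beta\bar h}$. Summing over $g$ gives (6), since $\alpha<1$. ∎

### 3.2. Size of the confidence set

The size bound is deterministic, and it completes the proof of Theorem 1.

**Lemma 6.** *A finite tree has at most $2M$ vertices that are $M$-plausible.*

*Proof.* Take plausible vertices $v,v'$ at maximal distance $D$. On the path between them, let $u$ be at distance $\lceil D/2\rceil$ from $v$, and let $u'$ be at distance $\lceil D/2\rceil$ from $v'$. Every vertex $w$ is a descendant of $u$ when the tree is rooted at $v$, or a descendant of $u'$ when it is rooted at $v'$. If $w$ is plausible and of the first kind, then
$$\operatorname{dist}(u,w)\le D-\lceil D/2\rceil\le\operatorname{dist}(v,u).$$
Since $v$ is plausible, there are at most $M$ such $w$. The second kind is symmetric. ∎

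## 4. Proof of Theorem 2

We use Theorem 3 and the following quantitative version for Yule trees. Both are proved in Section 5.

**Proposition 7.** *For every $s\in(0,1/e)$ there is $\eta(s)>0$ such that, for all large $b$ and all $a\in[b,b+s]$, there is a coupling with*
$$\mathbf P\{Y_b\not\prec Y_a\}\le e^{-\eta(s)b}.$$
*Moreover, one can take $\eta(s)\to\infty$ as $s\to0$.*

The adversary finds a vertex $u$ born unusually early for its depth. It then lowers the ages of the trees along the path to $u$, so that the result resembles a Yule tree grown from $u$.

*Proof of Theorem 2.* Replacing $h$ by $\lfloor\bar h\rfloor$, we may assume $h\le e\log n$. Asymptotics are as $h\to\infty$. Fix $\theta\in(0,1)$ with $\theta\beta>\beta-\delta$, and set
$$\sigma=\frac{\beta}{1+\beta}\cdot\frac{\theta h}{e},\qquad\sigma'=\frac{\sigma}{\beta},\qquad d=\lfloor e\sigma-\sqrt\sigma\rfloor .$$
Then $\sigma+\sigma'=\theta h/e$. Since $\log\beta=-(1+\beta)$,
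$$\sigma^d/d!=e^{o(h)},\qquad(\sigma/\sigma')^d=e^{-\theta\beta h+o(h)}. \tag{8}$$

First we pass to a Yule tree. Choose $C$ with $2e^{-C}\le\varepsilon/2$, and put $t=\log n-C$. Then $e^{-2C}n\le|Y_t|\le n$ with probability at least $1-\varepsilon/2$. Fix an integer $h_0>2eC$. Conditioning on $|Y_t|$ and using Theorem 3, we couple the trees so that
$$\mathbf P\{Y_t\prec_{h_0}T_n\}\ge1-\varepsilon/2-o(1).$$

Fix $s\in(\theta/e,1/e)$, and let $t-\theta h/e\le b\le a\le t$. By composing at most $h-h_0$ couplings from Proposition 7, we obtain a random map $\Gamma_{a,b}$ on rooted trees such that $\Gamma_{a,b}(Y_a)$ has the law of $Y_b$. Since $b\ge(1-\theta)h/e-C$, there is a constant $c_0>0$ with
$$\mathbf P\{\Gamma_{a,b}(Y_a)\not\prec_{h-h_0}Y_a\}\le e^{-c_0h}. \tag{9}$$

Call $u$ *early* if $\operatorname{dep}(u)=d$ and $\tau_u\le\sigma$. For early $u$, define $v_i$ and $F_i$ as in (2). Let $\tau_0'=0$, and let $\tau'_1<\dots<\tau'_d$ be uniform order statistics on $[0,\sigma']$, independent of everything else. Independently for each $i$, replace $F_i$ by
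$$F_i'=\Gamma_{a_i,b_i}(F_i),\qquad a_i=t-\tau_{v_i},\quad b_i=t-\sigma-\tau'_{d-i}.$$
Call the resulting tree $S_u$. Say that $u$ is *bad* if $F'_i\not\prec_{h-h_0}F_i$ for some $i$.

By (4), an early vertex exists with probability $1-o(1)$. By (2), (8) and (9), the expected number of bad early vertices is at most $(d+1)e^{-c_0h}\sigma^d/d!=o(1)$. If $Y_t\prec_{h_0}T_n$ and the first-born early vertex $u$ exists and is not bad, the adversary takes $S=S_u$. Otherwise it takes $S=T_n$. In both cases $S\prec_hT_n$.

Let $A$ have size $K$. By (2),
$$\mathbf P\{1\in A(S)\}\le\frac\varepsilon2+o(1)+\frac{\sigma^d}{d!}\,\mathbf P\{v_0\in A(\hat S)\}.$$
Here $\hat S$ is a path $v_0,\dots,v_d$ with a Yule tree of age $t-\sigma-\tau'_i$ attached at $v_{d-i}$, these trees being independent given $(\tau_i')$. Read from $v_d$ to $v_0$, this is exactly the tree on the right of (2), with $(t-\sigma,\sigma')$ in place of $(t,\sigma)$. As $A$ does not see the root,
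$$\frac{(\sigma')^d}{d!}\,\mathbf P\{v_0\in A(\hat S)\}=\mathbf E\sum_{\operatorname{dep}(w)=d,\ \tau_w\le\sigma'}\mathbf 1\{w\in A(Y_{t-\sigma})\}\le K .$$
Hence $\mathbf P\{1\in A(S)\}\le\varepsilon/2+o(1)+K(\sigma/\sigma')^d$, and (8) finishes the proof. ∎

## 5. Proof of Theorem 3

### 5.1. Coupling trees of given heights

We build the coupling from the root down, revealing the rank and then the age of each child through common quantiles, in the manner of the Knothe–Rosenblatt rearrangement. Two monotonicity properties let the construction pass from one generation to the next.

**Lemma 8.** (i) *For $j\ge0$, the ratio $\lambda_{j+1}/\lambda_j$ is nondecreasing on $(0,\infty)$.*

(ii) *For $j\ge1$ and $a,b>0$, if $\lambda_{j+1}(a)\le\lambda_j(b)$, then $\lambda_j(a)\le\lambda_{j-1}(b)$.*

*Proof.* With the convention $\lambda_{-1}=\infty$, (5) gives
$$\lambda_j'=e^{-y_j}(1-e^{-\lambda_{j-1}}),\qquad\lambda_{j+1}'=e^{-y_j}(e^{\lambda_j}-1). \tag{10}$$
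Define
$$\Phi_0(z)=\int_0^z(e^v-1)\,dv,\qquad\Phi_j(z)=\int_0^z\frac{e^v-1}{1-\exp(-\Phi_{j-1}^{-1}(v))}\,dv\quad(j\ge1).$$
Each $\Phi_j$ is a convex increasing bijection of $[0,\infty)$. Indeed, if this holds for $\Phi_{j-1}$, then the denominator is concave, the numerator is convex, and both vanish only at $0$. So the integrand is positive and nondecreasing.

Clearly $\Phi_1\ge\Phi_0$. If $\Phi_j\ge\Phi_{j-1}$, then $\Phi_j^{-1}\le\Phi_{j-1}^{-1}$, and so $\Phi_{j+1}\ge\Phi_j$. Finally, dividing the identities in (10) shows inductively that
$$\lambda_{j+1}=\Phi_j(\lambda_j).$$
Now (i) holds because $\Phi_j(z)/z$ and $\lambda_j$ are nondecreasing. Part (ii) follows from
$$\Phi_j(\lambda_j(a))=\lambda_{j+1}(a)\le\lambda_j(b)=\Phi_{j-1}(\lambda_{j-1}(b))\le\Phi_j(\lambda_{j-1}(b)).\qquad∎$$

Call a pair $(a,b)$ *$j$-close* if $0<b\le a$ and $\lambda_l(a)\le\lambda_{l-1}(b)$ for $1\le l\le j$. By Lemma 8(ii), it is enough to check $l=j$.

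Let $Y_{a,j}$ be $Y_a$ conditioned on having height $j$. Let $\tilde Y_{a,j}$ be $Y_{x,j}$ with a random age $x\in[0,a]$ of distribution function $\lambda_j(\cdot)/\lambda_j(a)$. The children of the root of $Y_a$ thus carry $\operatorname{Poisson}(\lambda_l(a))$ independent copies of $\tilde Y_{a,l}$, independently for each $l$.

We need a simple observation about such families. Let $(p_l)$ and $(p'_l)$ be finitely supported nonnegative sequences with
$$p_{l+1}\le p'_l\le p_l\qquad(l\ge0). \tag{11}$$
Take a rate-one Poisson process on $(0,\infty)$. For each point $\xi$, create a child of rank $\max\{l:\xi\le\sum_{i\ge l}p_i\}$, provided this set is nonempty. Create a second family from the same points, using $p'$. The two families have independent Poisson counts by rank, with means $(p_l)$ and $(p_l')$ respectively. By (11):

> $(*)$ Each child in the second family is paired with a distinct child in the first, whose rank is the same or larger by one. All unpaired children in the first family have rank $0$.

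**Lemma 9.** *Let $(a,b)$ be $j$-close, and let $i\in\{j-1,j\}$ with $i\ge0$. There are couplings under which, almost surely,*

(a) $Y_{b,i}\prec Y_{a,j}$;

(b) $\tilde Y_{b,i}\prec\tilde Y_{a,j}$.

*Proof.* We first show that (a) for a given $j$ implies (b) for the same $j$. Take $U$ uniform on $(0,1)$, and let $Q_l(t)$ be the solution $x$ of $\lambda_l(x)=U\lambda_l(t)$. It is nondecreasing in $t$, and also in $l$ by Lemma 8(i). So the ages $x=Q_j(a)$ and $x'=Q_i(b)$ have the required laws and satisfy $x'\le x$. If $j\ge1$, then also
$$\lambda_j(x)=U\lambda_j(a)\le U\lambda_{j-1}(b)=\lambda_{j-1}(Q_{j-1}(b))\le\lambda_{j-1}(x').$$
Thus $(x,x')$ is $j$-close, and (a) applies to it.

It remains to deduce (a) for $j$ from (b) for all smaller values. If $i=0$, then $j\le1$, and we delete all non-root vertices. Suppose $i\ge1$.

In $Y_{a,j}$, the root is conditioned to have no child of rank at least $j$ and at least one child of rank $j-1$. A $\operatorname{Poisson}(\lambda)$ variable conditioned to be positive has the law of $1+\operatorname{Poisson}(\zeta(\lambda))$, where
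$$\zeta(\lambda)=\log\big(1+U'(e^\lambda-1)\big)$$
and $U'$ is uniform on $(0,1)$. To see this, condition on the last point of a Poisson process on $[0,\lambda]$. Note that $\zeta$ is increasing and $\zeta(\lambda)\le\lambda$.

Use the same $U'$ for both trees. Each root then has one distinguished child, of rank $j-1$ and $i-1$ respectively, and we pair these. Given $U'$, the other children form Poisson families with means
$$p_l=\begin{cases}\lambda_l(a),&l<j-1,\\ \zeta(\lambda_l(a)),&l=j-1,\\0,&l\ge j,\end{cases}\qquad p'_l=\begin{cases}\lambda_l(b),&l<i-1,\\ \zeta(\lambda_l(b)),&l=i-1,\\0,&l\ge i.\end{cases}$$
We check (11).

- If $l<i-1$, then $p_{l+1}\le\lambda_{l+1}(a)\le\lambda_l(b)=p_l'\le\lambda_l(a)=p_l$.
- If $l=i-1=j-1$, then $p_{l+1}=0$ and $p_l'=\zeta(\lambda_l(b))\le\zeta(\lambda_l(a))=p_l$.
- If $l=i-1=j-2$, then $p_{l+1}=\zeta(\lambda_{l+1}(a))\le\zeta(\lambda_l(b))=p'_l\le\lambda_l(a)=p_l$.
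- If $l\ge i$, then $p_{l+1}=p_l'=0$.

Pair these children by $(*)$. Couple the two subtrees of every pair, including the distinguished one, independently by (b). The unpaired children are leaves of $Y_{a,j}$, and we delete them. Altogether only leaves of $Y_{a,j}$ are deleted, which proves (a). ∎

### 5.2. Coupling Yule trees

*Proof of Proposition 7.* Since $s<1/e$, we can choose $\rho>e$ with $s<(\log\rho)/\rho$. Put $J=\lceil\rho b\rceil$. We claim that, for large $b$,
$$y_{J+1}(b+s)\le y_J(b). \tag{12}$$

We use a sign-change argument like that of [10]. Let $D_j(x)=y_{j+1}(x+s)-y_j(x)$. Then $D_j(0)>0$, the function $D_0$ is decreasing, and $D_{j+1}'$ has the sign of $D_j$ by (5). Induction gives $0<z_0\le z_1\le\dots\le\infty$ such that $D_j(x)>0$ exactly when $x<z_j$.

So if (12) fails, then $D_j(x)>0$ for all $j\ge J$ and $0\le x\le b$. For small fixed $\delta>0$ and $L=\lfloor\delta b\rfloor$, this yields
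$$y_{J+L}(b)\ge y_{J+L-1}(b-s)\ge\dots\ge y_J(b-Ls).$$
If this happened for arbitrarily large $b$, Lemma 4 would give $I(\rho+\delta,1)\ge I(\rho,1-\delta s)$. Comparing derivatives at $\delta=0$ gives $-\log\rho\ge-s\rho$, contrary to the choice of $\rho$. This proves (12).

By (12), $\lambda_{l+1}(a)\le\lambda_l(b)$ for some $l\ge J$. Hence $(a,b)$ is $J$-close by Lemma 8(ii). The sequences $p_l=\lambda_l(a)\mathbf 1\{l\le J\}$ and $p'_l=\lambda_l(b)\mathbf 1\{l\le J\}$ therefore satisfy (11).

Pair the children of rank at most $J$ of the two roots by $(*)$, and couple their subtrees by Lemma 9(b). Then $Y_b\prec Y_a$, unless one of the roots has a child of larger rank. By Lemma 4, that has probability at most
$$2y_{J+1}(b+s)=\exp\big(-(\rho\log(\rho/e)+o(1))\,b\big).$$
Take $\eta(s)=\frac12\rho\log(\rho/e)$. As $s\to0$ we may let $\rho\to\infty$. ∎

### 5.3. Coupling trees of given sizes

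Let $\pi(m,n)$ be the minimum of $\mathbf P\{T_m\not\prec T_n\}$ over all couplings. Call $\gamma\in(0,1)$ *admissible* if $\pi(m,n)\to0$ whenever $n\to\infty$ and $0\le n-m\le n^\gamma$. In the usual growth process, the probability that some vertex of $[n]\setminus[m]$ has its parent outside $[m]$ is at most $(n-m)^2/m$. So every $\gamma<1/2$ is admissible.

The next lemma builds most of each tree from coupled Yule trees. It corrects the total sizes within a single branch, where the two trees differ much less.

**Lemma 10.** *Let $s\in(0,1/e)$ and $\kappa\in(0,1)$ satisfy $(1-\kappa)\eta(s)\ge2\kappa$, and let $\gamma\in[1-\kappa,1]$. Suppose that some $\gamma'>(1-\kappa+\gamma)/2$ is admissible. Then $\pi(m,n)\to0$ whenever $n\to\infty$, $0\le n-m\le n^\gamma$ and $n/m\to c<e^s$.*

*Proof.* Put $k=\lfloor n^\kappa\rfloor$ and $\Delta=n^{\gamma''}$, where $(1-\kappa+\gamma)/2<\gamma''<\gamma'$. Since $\gamma'$ is admissible, we may assume $n-m>\Delta$. Fix a large integer $q$. Let $X$ have a continuous density $f$ on $\mathbf R$ supported in $[1,2]$, and define random ages by
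$$ke^a=n-\Delta-nX/q,\qquad ke^b=m-nX/q .$$
For $q$ and then $n$ large, $b\le a\le b+s$. Also $b=(1-\kappa)\log n+O(1)$, so the coupling of Proposition 7 fails with probability $O(k^{-2})$.

*The construction.* Start from $T_q$ and a uniform vertex $w\in[q]$. From the other $q-1$ vertices, grow a uniform attachment forest until it has $k$ vertices. This much is common to the two trees.

At each of these $k$ vertices, attach a copy of $Y_a$ in the first tree and a copy of $Y_b$ in the second. Given $X$, the $k$ pairs are independent and coupled by Proposition 7. Let $N$ and $N'$ be the total sizes of these copies, and put $Z=n-N$ and $Z'=m-N'$. Finally, attach optimally coupled copies of $T_Z$ and $T_{Z'}$ at $w$. If $Z$ or $Z'$ is not positive, the corresponding tree is left undefined.

*The second tree is a trimming of the first with high probability.* Condition on $X$, and let $D=|Y_a|-|Y_b|$ for one pair. Then $\mathbf ED=(n-m-\Delta)/k$. The variable $D$ is negative only if the coupling fails, so Cauchy–Schwarz gives $\mathbf ED^-=O(n/k^2)$. Hence $\mathbf E|D|=O(n^\gamma/k)$.

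Both sizes are geometric with mean at most $n/k$. Truncating at $(n/k)\log^2n$ therefore gives
$$\mathbf E(Z-Z'-\Delta)^2\le k\,\mathbf ED^2=O(n^{1-\kappa+\gamma}\log^2n)=o(\Delta^2).$$
Moreover $\operatorname{Var}N\le n^2/k$. So with probability $1-o(1)$ we have $Z\ge n/(2q)$ and $0\le Z-Z'\le2\Delta\le Z^{\gamma'}$. As $\gamma'$ is admissible, all $k+1$ couplings succeed with probability $1-o(1)$.

*The two trees have nearly the right laws.* Removing the edges of $T_q$ splits $T_n$ into components of sizes $Z_1,\dots,Z_q$. Given $w$ and $Z=z\ge1$, our first tree has the law of $T_n$ given $Z_w=z$, by Section 2.1. Regard each tree as $T_q$ together with $q$ components. The law of the first tree then has density
$$\frac1q\sum_{i=1}^q\psi(Z_i),\qquad\psi(z)=\frac{\mathbf P\{Z=z\}}{\mathbf P\{Z_1=z\}}, \tag{13}$$
with respect to that of $T_n$. Counting compositions gives
$$\mathbf P\{Z_1=z\}=\frac qn\big(g_q(qz/n)+o(1)\big),\qquad g_q(x)=(1-1/q)(1-x/q)^{q-2}.$$

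Let $\phi$ be the density of $ke^a$. Since $N$ is negative binomial given $X$, for $k\le\nu\le n$ we have
$$\mathbf P\{N=\nu\}=\int_0^1\binom{\nu-1}{k-1}p^k(1-p)^{\nu-k}\,\phi(k/p)\,\frac{k\,dp}{p^2}=\frac k{k-1}\,\mathbf E\,\phi(k/B),$$
where $B\sim\operatorname{Beta}(k-1,\nu-k+1)$. This variable has mean $(k-1)/\nu$ and variance at most $(\mathbf EB)^2/(k-1)$. So $k/(\nu B)\to1$ in probability, uniformly in $\nu$. Uniform continuity of $f$ now gives
$$\mathbf P\{Z=z\}=\frac qn\big(f(qz/n)+o(1)\big)$$
uniformly in $z\in[n]$. Consequently (13) converges in distribution to
$$L_q=\frac1q\sum_{i=1}^q\frac{f(X_i)}{g_q(X_i)},\qquad X_i=\frac{qE_i}{E_1+\dots+E_q},$$
where the $E_i$ are independent standard exponentials.

Thus the first tree can be coupled to equal $T_n$, except with probability $\mathbf E(1-L_q)^++o(1)$. As $q\to\infty$, we have $g_q(x)\to e^{-x}$ locally uniformly. The law of large numbers gives $L_q\to\int f=1$ in probability, so $\mathbf E(1-L_q)^+\to0$.

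The same argument compares the second tree with $T_m$, with the density of $cX$ in place of $f$. Letting $n\to\infty$ and then $q\to\infty$ proves the lemma. ∎

*Proof of Theorem 3.* First let $\gamma\in[1/2,1)$. Choose $\kappa\in(\gamma,1)$, and then $s$ so small that $(1-\kappa)\eta(s)\ge2\kappa$. Since $(1-\kappa+\gamma)/2<1/2$, Lemma 10 with $c=1$ shows that $\gamma$ is admissible. So every $\gamma<1$ is admissible.

Now let $c<e^{1/e}$. Choose $s\in(\log c,1/e)$, and then $\kappa$ small enough that $(1-\kappa)\eta(s)\ge2\kappa$. Lemma 10 with $\gamma=1$ proves the first assertion for $h=1$. For general $h$, compose such couplings along the sizes $\lfloor m(n/m)^{i/h}\rfloor$, $0\le i\le h$.

For the second assertion, let $C_j(T)$ count the vertices of rank at least $j$ in $T$. A trimming lowers each rank by at most one and deletes only vertices of rank $0$. So $S\prec_hT$ implies $C_j(S)\ge C_{j+h}(T)$. By the fringe limit theorem of Aldous [5], for each fixed $j$,
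$$\frac{C_j(T_n)}n\to\omega_j:=\int_0^\infty e^{-x}\,\mathbf P\{H_x\ge j\}\,dx\quad\text{in probability.}$$
Restricting the integral to $x\ge j/e+\log j$ and using (4) gives $\omega_j\ge e^{-j/e-o(j)}$. If $c>e^{h/e}$, it follows that $c\,\omega_{j+h}>\omega_j$ for some $j$. For this $j$, under any coupling, $C_{j+h}(T_n)>C_j(T_m)$ with probability tending to one. This rules out $T_m\prec_hT_n$. ∎
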